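# Choosing a machine while learning to bet on it: tight bounds for Kelly bandits with side information

Claude

*Autonomous unpublished manuscript*

## Abstract

How much should a gambler shop around among slot machines if each one must be learned before it can be played well? We study a Kelly bandit with $K\ge2$ arms and a known horizon $T\ge K$. Before each bet, the chosen arm displays a signal that is uniform on $[0,1]^d$. The probability of winning is an unknown Hölder function of the signal, with known exponent $s\le1$. When these probabilities are bounded away from 0 and 1, we determine, up to constants, the minimax regret and the whole trade-off between pulling the wrong arm and betting the wrong amount. For Lipschitz functions in dimension four, the regret is of order $T^{2/3}+K^{3/7}T^{4/7}$, whereas any strategy with minimax optimal arm selection loses order $K^{1/3}T^{2/3}$ once $T/K$ is large. If the probabilities may approach 0 or 1, the polynomial saving disappears.

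## 1 Introduction

A gambler facing several slot machines can make two mistakes: playing an inferior machine, and staking the wrong fraction of her wealth. Ehlert [2017] splits the regret in log-wealth into two corresponding terms, $A$ and $B$. His Kelly-UCB algorithm controls $A$ with a bandit algorithm, and controls $B$ with one Krichevsky–Trofimov (KT) bettor per arm. He observes that $A$ is usually the larger term. Sandoval et al. [2026] use a similar division for general finite-dimensional bets. Their Remark 2.7 notes that having to learn a function as well falls outside their analysis.

We ask how far this separate treatment of $A$ and $B$ can be taken. To do so, we extend Ehlert's model with an ingredient of Kelly [1956]: the gambler sees a signal before she bets. Learning to bet is then a regression problem, and its cost is paid again on every arm that she explores.

Suppose the signal is uniform on $[0,1]^d$, and the winning probabilities are $s$-Hölder, with $s\le1$, and bounded away from 0 and 1. Put

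$$\sigma=\frac sd,\qquad a=\frac1{1+2\sigma},\qquad b=\min\left(\frac12,\frac{4\sigma}{1+4\sigma}\right).\tag{1.1}$$

For $T\ge K\ge2$, we show that the best attainable worst-case pairs $(A,B)$ are, up to constants,

$$\left(Tn^{-b},\ Kn^a+T^a\right),\qquad 1\le n\le T/K.$$

It follows that the minimax regret is of order $T^a+K(T/K)^\gamma$, where

$$\gamma=\begin{cases}1/2,&\sigma\ge1/2,\\[1mm] \dfrac{2}{3+2\sigma},&1/4\le\sigma\le1/2,\\[3mm] \dfrac{1+4\sigma}{1+8\sigma+8\sigma^2},&\sigma\le1/4.\end{cases}\tag{1.2}$$

For $\sigma\ge1/2$, it is right to minimize $A$ and accept the resulting $B$. For $\sigma<1/2$ we have $\gamma<a$, and doing so costs $K(T/K)^a$. The gambler should explore less, using the fact that an arm can be valued faster than it can be learned. If winning probabilities may approach 0 or 1, the minimax regret becomes $K(T/K)^{1/(1+\sigma)+o(1)}$ as $T/K\to\infty$, and KT bets with full exploration attain it. These results concern the extended model, and do not alter Ehlert's bound for arms without signals.

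Several ingredients are known. The rate $n^{-b}$ comes from the estimation of integral functionals [Bickel and Ritov, 1988, Birgé and Massart, 1995]. Our estimator adapts the third-order expansions of Kerkyacharian and Picard [1996] and Tchetgen et al. [2008]. Kong and Valiant [2018] show that the best achievable prediction error can be estimated before a good predictor can be learned, and Foster et al. [2019] use this for model selection in contextual bandits. Cella et al. [2021] select among arms with parametric learning curves. In bandits with covariates [Rigollet and Zeevi, 2010], the signal precedes the choice of arm and there is no bet to learn. To our knowledge, the trade-off above and the exponents (1.2) are new.

Section 2 shows how to bet on one arm and how to value it. Section 3 describes the Kelly-Knockout algorithm, analyzes it, and proves the lower bounds.

## 2 Betting with side information on a single-armed bandit

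### 2.1 Kelly bet for an arm with a known edge

An arm is described by its *edge*, a function $\theta:[0,1]^d\to[-1,1]$. Pulls produce i.i.d. pairs $(Y,X)$, where $Y$ is uniform, $X\in\{-1,1\}$, and $\mathbb E[X\mid Y]=\theta(Y)$. We see $Y$, bet a fraction $f\in[-1,1]$, and then see $X$. Our wealth is multiplied by $1+fX$. As in Ehlert [2017], negative bets are allowed.

Let kl denote the Bernoulli Kullback–Leibler divergence, and define

$$\ell(x,f)=\mathrm{kl}\left(\tfrac{1+x}2,\tfrac{1+f}2\right),\qquad g(x)=\ell(x,0).$$

If $X$ has mean $x$, then

$$\mathbb E\log(1+fX)=g(x)-\ell(x,f).\tag{2.1}$$

So the Kelly bet is $\theta(Y)$, and its growth rate is $G(\theta)=\int g(\theta(y))\,dy$. We call $\ell(\theta(Y),f)$ the *betting loss*. Pinsker's inequality and the $\chi^2$ bound give

$$\frac{(x-f)^2}2\le\ell(x,f)\le\frac{(x-f)^2}{1-f^2}.\tag{2.2}$$

For $s,\rho\in(0,1]$, let $\mathcal H_\rho$ be the class of edges with

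$$|\theta(y)-\theta(z)|\le\|y-z\|_\infty^s,\qquad |\theta(y)|\le\rho.$$

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s,d,\rho$. For the rest of this section, $\theta\in\mathcal H_\rho$ with $\rho<1$.

### 2.2 Kelly bet for an arm with an unknown edge

Halving the coordinates in cyclic order gives nested partitions of the cube into $1,2,4,\dots$ congruent boxes. For real $N\ge1$, let $\mathcal P_N$ be the finest of these with at most $N$ boxes, and let $\Pi_N$ average a function over each box. Let $\Lambda_N(y,z)$ equal $|\mathcal P_N|$ if $y$ and $z$ share a box, and 0 otherwise. The oscillation of $\theta$ on a box is at most $4N^{-\sigma}$, so

$$\|\theta-\Pi_N\theta\|_\infty\le4N^{-\sigma}.\tag{2.3}$$

Given $n$ pulls, take $N=n^a$, and let $\tilde\theta_n(y)$ be $n^{-1}\sum_{r\le n}X_r\Lambda_N(y,Y_r)$ clipped to $[-\rho,\rho]$. Set $\tilde\theta_0=0$.

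**Lemma 2.1.** *For every $y$ and $n\ge1$, we have $\mathbb E|\tilde\theta_n(y)-\theta(y)|^8\lesssim n^{-4(1-a)}$. If we bet $\tilde\theta_{r-1}(Y_r)$ on pull $r$, the expected betting loss over $n$ pulls is $\lesssim n^a$.*

*Proof.* The summands have mean $\Pi_N\theta(y)$, second moment at most $N$, and eighth moment at most $N^7$. Clipping cannot increase the error. By Rosenthal's inequality and (2.3), the eighth moment of the error is

$$\lesssim (N/n)^4+(N/n)^7+N^{-8\sigma}\lesssim n^{-4(1-a)},$$

because $2\sigma a=1-a$. By (2.2), pull $r$ has expected betting loss $\lesssim r^{a-1}$. Now sum over $r$. ∎

### 2.3 Growth rate of an arm with an unknown edge

After $n$ pulls, the bettor above is within order $n^{a-1}$ of the optimal growth rate. When $\sigma<1/2$ we have $b>1-a$, so the next lemma estimates the optimal rate more accurately than that.

**Lemma 2.2.** *There is an estimator $\hat G\in[0,\log2]$, based on $n$ pulls, with $\mathbb E(\hat G-G(\theta))^2\lesssim n^{-2b}$.*

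*Proof.* It suffices to construct an estimator from $4n$ pulls and then clip it. Split the pulls into four samples of size $n$, numbered 0 to 3. Compute $u=\tilde\theta_n$ from sample 0, and condition on it. Put $\delta=\theta-u$ and $\delta_N=\Pi_N\delta$. Sample $j\in\{1,2,3\}$ gives an unbiased estimate of $\delta_N$:

$$\hat\delta^{j}_N(y)=\frac1n\sum_{r\in\text{sample }j}(X_r-u(Y_r))\Lambda_N(y,Y_r).$$

Let $M=\max(n,n^{2/(1+4\sigma)})$ and $L=\sqrt{nM}$. Then

$$n\le L\le M\le n^2,\qquad M^{-2\sigma}\le n^{-b},\qquad M/n^2=n^{-2b}.\tag{2.4}$$

Our estimator is

$$\hat G=\int\Big\{g(u)+g'(u)\hat\delta^1_n+\frac{g''(u)}2\hat\delta^1_M\hat\delta^2_M+\frac{g'''(u)}6\Big[\hat\delta^1_L\hat\delta^2_L\hat\delta^3_L+3\hat\delta^1_n\big(\hat\delta^2_M\hat\delta^3_M-\hat\delta^2_L\hat\delta^3_L\big)\Big]\Big\}.$$

We start with the bias. The conditional mean of $\hat G$ is obtained by replacing every $\hat\delta^j_N$ with $\delta_N$. We compare it with the third-order Taylor expansion of $\int g(u+\delta)$. Each coefficient $w=g^{(k)}(u)/k!$ is bounded, because $\rho<1$. Both $u$ and $w$ are constant on the boxes of $\mathcal P_n$. In particular, $\delta-\delta_N=\theta-\Pi_N\theta$ for $N\ge n$.

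The linear term is therefore exact. The error in the quadratic term is $\int w(\delta-\delta_M)^2=O(M^{-2\sigma})$. For the cubic term, the orthogonality of the projections gives

$$\int w\delta^3=\int w\big[\delta_L^3+3\delta_L(\delta-\delta_L)^2+(\delta-\delta_L)^3\big],$$

$$\int w\delta_n(\delta-\delta_L)^2=\int w\delta_n\big[\delta_M^2-\delta_L^2+(\delta-\delta_M)^2\big].$$

So the error in the cubic term is

$$\int w\big[(\delta-\delta_L)^3+3(\delta_L-\delta_n)(\delta-\delta_L)^2+3\delta_n(\delta-\delta_M)^2\big]=O\big(n^{-\sigma}L^{-2\sigma}+M^{-2\sigma}\big).$$

Since $nL^2=n^2M\ge M^2$, this is $O(M^{-2\sigma})$.

The Taylor remainder is $O(\int\delta^4)$. By Lemma 2.1, its second moment over sample 0 is $\lesssim n^{-4(1-a)}\le n^{-2b}$.

For the variance, write $\hat\delta^j_N=\delta_N+e^j_N$ and expand the products. Every random term has the form $\int\bar w\prod_{j\in S}e^j_{N_j}$, where $\bar w$ is bounded and $\emptyset\ne S\subseteq\{1,2,3\}$. We have

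$$|\mathbb E\,e^j_N(y)e^j_N(z)|\le4(\Lambda_N(y,z)+1)/n.$$

By independence, the second moment of such a term is

$$\lesssim n^{-|S|}\iint\prod_{j\in S}\big(\Lambda_{N_j}(y,z)+1\big)\,dy\,dz.$$

For $N_1\le N_2\le N_3$, the nesting of the partitions gives

$$\iint\Lambda_{N_1}=1,\qquad\iint\Lambda_{N_1}\Lambda_{N_2}\le N_1,\qquad\iint\Lambda_{N_1}\Lambda_{N_2}\Lambda_{N_3}\le N_1N_2.$$

The triples that occur are $(L,L,L)$, $(n,M,M)$ and $(n,L,L)$, and each has $N_1N_2\le nM$. Thus the conditional variance is $\lesssim1/n+M/n^2+nM/n^3$. The result follows from (2.4). ∎

## 3 Kelly-Knockout algorithm for a multi-armed bandit

Now there are $K$ arms with edges $\theta_1,\dots,\theta_K$. Each arm has its own independent sequence of pairs $(Y,X)$, and a pull reads the next pair. At time $t$ we choose an arm $I_t$, see its signal $Y_t$, and bet $f_t$. Strategies may be randomized and may depend on $K,T,s,d,\rho$.

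Write $G_i=G(\theta_i)$ and $G_*=\max_iG_i$, and let $W_t$ be our wealth. By (2.1), the regret is

$$TG_*-\mathbb E\log\frac{W_T}{W_0}=\underbrace{\mathbb E\sum_{t=1}^T(G_*-G_{I_t})}_{A}+\underbrace{\mathbb E\sum_{t=1}^T\ell(\theta_{I_t}(Y_t),f_t)}_{B}.\tag{3.1}$$

For constant edges, this is equation (3.14) of Ehlert [2017]. Given a strategy, let $A^*$ and $B^*$ be the suprema of $A$ and $B$ over $\mathcal H_\rho^K$. Let $R^*$ be the infimum over strategies of the supremum of $A+B$.

### 3.1 Description of the Kelly-Knockout algorithm

The algorithm plays in *batches*, which are runs of fresh pulls of one arm. It needs two tools, with exponents $0<a\le1$ and $0<b\le1/2$.

- **(P1)** A betting rule whose expected betting loss on a batch of length $n$ is at most $Cn^a$.
- **(P2)** An estimator of $G$ from such a batch, with values in $[0,\log2]$ and mean squared error at most $Cn^{-2b}$.

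For $\rho<1$, Section 2 supplies both tools with the exponents (1.1). Every batch is played with the rule in (P1).

Put $\epsilon_j=2^{-jb}$. The algorithm keeps a champion, and uses the champion's estimated growth rate to cut short the examination of poor arms. Challengers are found by tournaments whose later rounds are more accurate, as in Feige et al. [1994]. The use of a reference arm at successively finer accuracies follows Karnin et al. [2013].

**Algorithm 1** Kelly-Knockout, with an integer parameter $n\ge1$. Play stops at time $T$.

```
Score(i, j):
    play three batches of length 2^j on arm i
    return the median of the three estimates of G_i

Screen(i, v, k):
    for j = 0 to k-1 do
        if Score(i, j) < v - ε_j^(3/2) / ε_k^(1/2) then return v
    return max(Score(i, k), v)

i0 ← 1
for stage j = 0 to floor(log2 n) do
    v ← Score(i0, j)
    enter all K arms in a tournament
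    for round l = 1, 2, ... until one arm i1 remains do
        pair the remaining arms (an unpaired arm advances)
        run Screen(i, v, j + ceil(l/2)) on every paired arm i
        advance the larger output of each pair (break ties arbitrarily)
    if Screen(i1, v, j) > v then i0 ← i1
play arm i0 in one batch for the remaining time
```

### 3.2 Analysis of the Kelly-Knockout algorithm

In this subsection, constants depend only on $a$, $b$ and $C$.

**Theorem 3.1.** *Suppose (P1) and (P2) hold for every edge in the class. For $K\ge2$ and every integer $1\le n\le T/K$, Algorithm 1 satisfies*

$$A^*\lesssim Tn^{-b},\qquad B^*\lesssim Kn^a+T^a.$$

*Proof.* The summands in (3.1) are nonnegative, so we may let all stages finish even if they run past time $T$.

A median of three estimates errs by $x$ only if two of the estimates do. Chebyshev's inequality therefore gives

$$P\big(|\mathrm{Score}(i,j)-G_i|\ge x\big)\lesssim\epsilon_j^4/x^4,\qquad\mathbb E|\mathrm{Score}(i,j)-G_i|\lesssim\epsilon_j.\tag{3.2}$$

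Let $Z$ be the output of $\mathrm{Screen}(i,v,k)$, and let $\tau\le6\cdot2^k$ be its number of pulls. Put $V_i=\max(G_i,v)$. Lemma 3.1 below shows that, conditionally on the past,

$$\mathbb E|Z-V_i|\lesssim\epsilon_k,\qquad(v-G_i)_+P(Z>v)\lesssim\epsilon_k,\qquad(v-G_i)_+\mathbb E\tau\lesssim2^k\epsilon_k.\tag{3.3}$$

We first bound the gap of the champion produced by stage $j$. In round $l$, follow a remaining arm with the largest $V_i$. If it loses, the largest remaining value falls by at most the sum of the two errors $|Z-V_i|$ in its match. Since $\max_iV_i\ge G_*$,

$$\mathbb E[G_*-V_{i_1}]\lesssim\sum_{l\ge1}\epsilon_{j+\lceil l/2\rceil}\lesssim\epsilon_j.$$

Now let $Z$ be the output of the last screening in the stage. If $Z>v$, the new champion's growth rate is $V_{i_1}-(v-G_{i_1})_+$. Otherwise $Z=v$, and the old champion $i_0$ is kept. Its growth rate is at least $V_{i_1}-|Z-V_{i_1}|-|v-G_{i_0}|$. By (3.2) and (3.3), the champion at the end of stage $j$ has expected gap $\lesssim\epsilon_j$, whichever arm was champion before.

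Since $\epsilon_{j-1}\le2\epsilon_j$ and $\epsilon_0=1$, the champion at the start of stage $j$ also has expected gap $\lesssim\epsilon_j$. Scoring it contributes $\lesssim2^j\epsilon_j$ to $A$, and we have $\mathbb E(G_*-v)_+\lesssim\epsilon_j$. Also,

$$G_*-G_i\le(G_*-v)_+ +(v-G_i)_+.$$

By (3.3), a screening of depth $k\ge j$ thus contributes $\lesssim2^k\epsilon_j$ to $A$. By (P1), it contributes $\lesssim2^{ka}$ to $B$.

Round $l$ has at most $K2^{2-l}$ screenings, each of depth $j+\lceil l/2\rceil$. Summing over $l$, stage $j$ contributes $\lesssim K2^{j(1-b)}$ to $A$ and $\lesssim K2^{ja}$ to $B$. Summing over the stages gives $Kn^{1-b}$ and $Kn^a$. The final batch adds $\lesssim Tn^{-b}$ to $A$ and $\lesssim T^a$ to $B$. Finally, $Kn^{1-b}\le Tn^{-b}$. ∎

**Lemma 3.1.** *The inequalities (3.3) hold for every $v\in[0,\log2]$ and $k\ge0$.*

*Proof.* Put $t_j=\epsilon_j^{3/2}\epsilon_k^{-1/2}$, so that $t_j\ge\epsilon_j$ for $j\le k$. Define all the scores $S_0,\dots,S_k$ from the arm's sequence, whether or not they are reached.

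If there is no early return, then $|Z-V_i|\le|S_k-G_i|$. After an early return, the error is $x=(G_i-v)_+$. By (3.2),

$$x\,P(\text{early return})\lesssim\sum_{j<k}\frac{x\epsilon_j^4}{(x+t_j)^4}\le\sum_{j<k}\frac{\epsilon_j^4}{t_j^3}=\epsilon_k^{3/2}\sum_{j<k}\epsilon_j^{-1/2}\lesssim\epsilon_k.$$

This proves the first inequality.

For the other two, suppose that $y=v-G_i>0$. The event $Z>v$ requires $S_k-G_i>y$, so Markov's inequality proves the second.

Level $j+1$ is reached only if $S_j-G_i\ge y-t_j$. The product of $y$ and the probability of this event is $\lesssim t_j$. This is trivial when $y\le2t_j$, and it follows from Markov's inequality otherwise. As $3b/2<1$, we get

$$y\,\mathbb E\tau\lesssim1+\sum_{j<k}2^jt_j\lesssim2^k\epsilon_k.\qquad∎$$

### 3.3 Lower bounds for every strategy

Our hard arms have two parts. One part makes an arm expensive to learn, as in Assouad's hypercube method. The other hides a small advantage.

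Let $\varphi(y)=\sin(2\pi y_1)\prod_{r=2}^d\sin(\pi y_r)$ on the unit cube, and put $\kappa=2^{-d}\int\varphi^2$. For a subcube $Q$, let $\varphi_Q$ be $\varphi$ transported to $Q$ and extended by zero. Call $[0,\frac12]^d$ and $[\frac12,1]^d$ the first and second *regions*. If a region is divided into $N=q^d$ equal subcubes, then $\int\varphi_Q^2=\kappa/N$.

A sum $\sum_Qz_Q\varphi_Q$ with $|z_Q|\le h$ is bounded by $h$ and has Lipschitz constant $\lesssim hq$. Its Hölder constant is therefore $\lesssim hq^s=hN^\sigma$. Fix $c_0\le\rho/2$ so that this constant is at most $1/2$ whenever $h\le c_0N^{-\sigma}$.

We use edges of the form

$$\theta=\theta_0+h\sum_Q\xi_Q\varphi_Q+\psi.\tag{3.4}$$

Here $\theta_0\in[0,1)$ is a constant and $0<h\le(1-\theta_0)/2$. The sum runs over $N$ equal subcubes of the first region, with $\xi_Q=\pm1$, and $\psi$ is supported in the second region. A reflection of $Q$ changes the sign of $\varphi_Q$, so $G(\theta)$ does not depend on $\xi$. Define

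$$\omega=\frac{\kappa h^2}{N(1-\theta_0)}.$$

**Lemma 3.2.** *Let $1\le n\le3T/4$ be an integer with $n\omega\le1/8$. Let $\pi_0,\pi_1$ be priors on $\psi$ under which the edges (3.4) lie in $\mathcal H_\rho$. Suppose that:*

1. *every growth rate under $\pi_1$ exceeds every growth rate under $\pi_0$ by at least $\Delta$;*
2. *for each $\xi$, the laws of $n$ pulls under the two priors are within $1/6$ in total variation.*

*Then every strategy has*

$$A^*\ge\Delta T/24\qquad\text{or}\qquad B^*\ge KnN\omega/24.$$

*If $n+1\ge3T/(2K)$, the first alternative holds.*

*Proof.* Draw the arms independently, with uniform signs $\xi$ and with $\psi\sim\pi_0$. Let $T_i$ be the number of pulls of arm $i$, and put $p_i=P(T_i>n)$.

Suppose that $p_i\le2/3$ for some $i$. This must happen if $n+1\ge3T/(2K)$, because $(n+1)\sum_ip_i\le T$. Change the prior of arm $i$ to $\pi_1$. The event $T_i\le n$ is determined by the first $n$ pairs of arm $i$, the other arms' sequences, and the strategy's randomness. Its probability is now at least $1/3-1/6$. On this event, at least $T/4$ pulls have gap at least $\Delta$. Hence $A^*\ge\Delta T/24$.

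Suppose instead that $p_i>2/3$ for all $i$, and keep the original prior. Fix $i$ and $r\le n$. Let $\mathcal F$ be generated by the strategy's randomness, the other arms' sequences, and the first $r-1$ pairs of arm $i$. The event $T_i\ge r$ belongs to $\mathcal F$. On it, the bet on the $r$th pull of arm $i$ is an $\mathcal F$-measurable function of the new signal.

Put $m_Q=\mathbb E[\xi_Q\mid\mathcal F]$ for the signs of arm $i$. At a signal $y\in Q$, the probability of $X=-1$ is one of the two numbers $u_\pm=(1-\theta_0\mp h\varphi_Q(y))/2$. The Hellinger bound gives $\mathrm{kl}(u,u')\ge(\sqrt u-\sqrt{u'})^2$. The conditional expected betting loss is therefore at least the conditional variance of $\sqrt u$, which is

$$\frac{1-m_Q^2}4\big(\sqrt{u_+}-\sqrt{u_-}\big)^2\ge(1-m_Q^2)\frac{h^2\varphi_Q(y)^2}{8(1-\theta_0)}.$$

By (2.2), $\mathbb E\,m_Q^2\le2\,\mathbb E\,g(m_Q)=2I(\xi_Q;\mathcal F)$, where $I$ is mutual information. To bound it, reveal $\psi$ and the other signs, and compare with the edge whose bump on $Q$ has been removed. By (2.2), each pull contributes a divergence of at most $\omega$. Thus $\mathbb E\,m_Q^2\le2n\omega\le1/4$.

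Integrating over $y$, the $r$th pull of arm $i$ contributes at least

$$\frac{N\omega}8\left(P(T_i\ge r)-\frac14\right)\tag{3.5}$$

to the prior average of $B$. This is at least $N\omega/24$. Sum over $r\le n$ and over $i$. ∎

**Theorem 3.2.** *Let $\rho<1$ and $T\ge K\ge2$, and let $a,b$ be as in (1.1). There is $c=c(s,d,\rho)>0$ such that every strategy satisfies*

$$A^*\ge cT(T/K)^{-b}\qquad\text{and}\qquad B^*\ge cT^a.\tag{3.6}$$

*Moreover, for every integer $1\le n\le T/K$, it satisfies*

$$A^*\ge cTn^{-b}\qquad\text{or}\qquad B^*\ge cKn^a.\tag{3.7}$$

*Proof.* Let $c_1\le c_0/2$ be a small constant. In (3.4), take $\theta_0=0$, $N=\lceil n^{a/d}\rceil^d$ and $h=c_1N^{-\sigma}$. Then $n\omega\le c_1^2\le1/8$ and $nN\omega\asymp n^a$. It remains to find priors with $\Delta\gtrsim n^{-b}$.

If $\sigma\le1/4$, we use the mixture argument of Ingster [1987]. Under $\pi_0$, set $\psi=0$. For $\pi_1$, divide the second region into $M=\lceil n^{2/(d(1+4\sigma))}\rceil^d$ subcubes. Set $\psi=h'\sum_Q\zeta_Q\varphi_Q$, with $h'=c_1M^{-\sigma}$ and uniform signs $\zeta_Q$. By (2.2), we can take $\Delta=\kappa h'^2/2\asymp n^{-b}$.

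The likelihood ratio of one pull is $1+X\psi(Y)$. With $\zeta'$ an independent copy of $\zeta$, the $\chi^2$ divergence for $n$ pulls satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{\kappa h'^2}M\sum_Q\zeta_Q\zeta'_Q\Big)^n\le\exp\Big(\frac{n^2\kappa^2h'^4}{2M}\Big)\le e^{c_1^4/2}.$$

If $\sigma>1/4$, let $Q$ be the whole second region. Take $\psi=c_1\varphi_Q$ under $\pi_0$, and $\psi=c_1(1+n^{-1/2})\varphi_Q$ under $\pi_1$. Since $g$ is convex and $xg'(x)\ge x^2$, we can take $\Delta=\kappa c_1^2n^{-1/2}$. By (2.2), the Kullback–Leibler divergence for $n$ pulls is at most $c_1^2/(1-c_1^2)$.

In both cases, the total variation is at most $1/6$ for small $c_1$. Lemma 3.2 now gives (3.7). Taking $n=\lfloor3T/(2K)\rfloor$ instead gives the first part of (3.6).

For the second part, give all arms the same random edge (3.4), with $\psi=0$ and with $N,h$ chosen for $n=T$. The choice of arm is then irrelevant, and we face a single arm that is pulled $T$ times. The calculation leading to (3.5) gives $B^*\ge3TN\omega/32\gtrsim T^a$. ∎

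Theorems 3.1 and 3.2 together describe the trade-off between $A^*$ and $B^*$. We now minimize the total regret.

**Theorem 3.3.** *Let $\rho<1$ and $T\ge K\ge2$. With the exponents (1.1) and (1.2),*

$$R^*\asymp T^a+K(T/K)^\gamma.$$

*In contrast, suppose that a strategy has $A^*\le C_1T(T/K)^{-b}$, which is the optimal order for $A^*$ alone. If $T/K$ is large enough, its worst-case regret is $\gtrsim K(T/K)^a$. Here the threshold and the constant also depend on $C_1$.*

*Proof.* If $\sigma\ge1/2$, then $a\le b=1/2$. Theorem 3.1 with $n=\lfloor T/K\rfloor$ gives $R^*\lesssim\sqrt{KT}$, and (3.6) matches it.

If $\sigma<1/2$, then $a+b>1$ and $\gamma=a/(a+b)$. The integer $n=\lfloor(T/K)^{1/(a+b)}\rfloor$ lies in $[1,T/K]$, and

$$Tn^{-b}\asymp Kn^a\asymp K(T/K)^\gamma.$$

Theorem 3.1 gives the upper bound. The worst-case regret is at least $\max(A^*,B^*)$, so (3.6) and (3.7) give the lower bound.

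For the last claim, apply (3.7) with $n=\lfloor c_2T/K\rfloor$, where $c_2$ is small enough to exclude the first alternative. ∎

For example, $s=1$ and $d=4$ give $R^*\asymp T^{2/3}+K^{3/7}T^{4/7}$. As many as $T^{2/9}$ arms then leave the regret at the single-arm order $T^{2/3}$. A strategy that minimizes $A^*$ pays an extra factor of $K^{1/3}$.

### 3.4 Arms with nearly certain outcomes

Finally, we show that the polynomial saving needs $\rho<1$. For $\rho=1$, the exponent $1/(1+\sigma)$ is familiar from log-loss prediction with Lipschitz functions [Bilodeau et al., 2020]. The next theorem says that we essentially pay this cost $K$ times over, for $T/K$ pulls each. The lower bound uses moment matching, as in Lepski et al. [1999] and Han et al. [2020].

**Theorem 3.4.** *Let $\rho=1$ and $\eta>0$. For $K\ge2$ and sufficiently large $T/K$,*

$$K(T/K)^{\frac1{1+\sigma}-\eta}\lesssim R^*\lesssim K(T/K)^{\frac1{1+\sigma}+\eta}.$$

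*The threshold and the constants depend only on $s,d,\eta$.*

*Proof.* We may assume that $\eta<\sigma/(1+\sigma)$.

For the upper bound, consider a batch of length $n$. Put $N=n^{1/(1+\sigma)}$, and run a separate KT bettor on each box of $\mathcal P_N$. Let $W$ be the resulting wealth factor, and let $W(f)$ be the wealth factor of a fixed betting function $f$. On $m\ge1$ outcomes, KT earns at least $1/(2\sqrt m)$ times the wealth of any constant bet [Willems et al., 1995]. Thus

$$\log W\ge\log W(\Pi_N\theta)-N\log(2\sqrt n).$$

On a box where $\theta$ has mean $\bar\theta$, its variance is at most

$$(\max\theta-\bar\theta)(\bar\theta-\min\theta)\le4N^{-\sigma}(1-|\bar\theta|).$$

By (2.2), $G(\theta)-G(\Pi_N\theta)=\int\ell(\theta,\Pi_N\theta)\le4N^{-\sigma}$. The expected betting loss is therefore $\lesssim N\log(2n)$.

For $f=\theta$ or $f=\Pi_N\theta$, the variable $n^{-1}\log W(f)$ has mean $G(f)$. Its variance is $\lesssim1/n$, since $(1+x)\log^2(1+x)$ is bounded on $[-1,1]$. Also $\mathbb E[W/W(\theta)]\le1$, so $P(\log W-\log W(\theta)>x)\le e^{-x}$. Hence $n^{-1}\log W$, clipped to $[0,\log2]$, estimates $G(\theta)$ with root mean squared error $\lesssim n^{-\sigma/(1+\sigma)}\log(2n)$.

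Properties (P1) and (P2) thus hold with $a=\frac1{1+\sigma}+\eta$ and $b=1-a$. Apply Theorem 3.1 with $n=\lfloor T/K\rfloor$.

For the lower bound, let $n=\lfloor T/K\rfloor$. Divide each region into $N=\lceil n^{(1+\eta)/(d(1+\sigma))}\rceil^d$ subcubes. Take $h=c_0N^{-\sigma}$ and $\theta_0=1-2h$. Then $\omega=\kappa h/(2N)$ and $nh/N\le n^{-\eta}$. On the second region, let $\psi=h\sum_Q\zeta_Q\varphi_Q$ with $\zeta_Q\in[-1,1]$.

As $u\to0$, we have $g(1-2u)=\log2+u\log u-u+O(u^2)$. Since $\int\varphi=0$,

$$G(\theta)=G^\circ+\frac{2^{-d}h}N\sum_Q\Psi(\zeta_Q)+O(h^2),\qquad\Psi(z)=\int\Big(1-\frac{z\varphi}2\Big)\log\Big(1-\frac{z\varphi}2\Big),$$

where $G^\circ$ does not depend on $\xi$ or $\zeta$. The coefficients of $z^2,z^4,\dots$ in the power series of $\Psi$ are all positive, so $\Psi$ is not a polynomial.

Fix $k$ with $\eta(k+1)>4$. By the Hahn–Banach theorem, some signed measure on $[-1,1]$ annihilates all polynomials of degree at most $k$, but not $\Psi$. Normalizing its positive and negative parts gives probability measures $\mu_0,\mu_1$ with the same first $k$ moments and with

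$$\int\Psi\,d\mu_1-\int\Psi\,d\mu_0=3\lambda>0.$$

Draw the $\zeta_Q$ independently from $\mu_0$ or from $\mu_1$, and condition on the $n$ signals. Outcomes in different subcubes are independent. Relative to the constant edge $\theta_0$, the likelihood ratio in $Q$ is

$$\prod_{r:Y_r\in Q}(1+\zeta_QZ_r),\qquad Z_r=\frac{h\varphi_Q(Y_r)X_r}{1+\theta_0X_r}.$$

Under $\theta_0$, the $Z_r$ are independent and centered, with variance at most $h$. In the difference between the two mixture likelihood ratios, all terms of degree at most $k$ cancel, and the remaining terms are orthogonal. Averaged over the signals, the second moment of this difference is at most

$$4\sum_{r>k}\binom nr\Big(\frac hN\Big)^r\lesssim n^{-\eta(k+1)}.$$

By Cauchy–Schwarz and a sum over subcubes, the total variation is $\lesssim Nn^{-\eta(k+1)/2}$. This tends to zero, because $N\lesssim n^2$.

Define $\pi_j$ by conditioning $\mu_j^{\otimes N}$ on the event that $N^{-1}\sum_Q\Psi(\zeta_Q)$ is within $\lambda$ of its mean. By Chebyshev's inequality, this event has probability tending to one. For large $n$, Lemma 3.2 therefore applies with $\Delta\gtrsim h$. Both of its alternatives give a regret of

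$$\gtrsim Th\gtrsim K(T/K)^{\frac1{1+\sigma}-\eta}.\qquad∎$$
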